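# A short proof that multi-criterion aspirations can be fulfilled in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instead of maximizing a reward, an agent can be asked to bring the expected totals of $d$ evaluation metrics into a given convex set, its aspiration. Dima, Fischer, Heitzig and Oliver showed that in a finite acyclic Markov Decision Process this can be guaranteed efficiently while leaving the agent much freedom in its choice of actions. Their argument carries the aspiration from one simplex to the next and refits it at every step.

Here we give a simpler proof. The agent remembers convex weights on its reference policies, and only one point of its aspiration has to be attainable. Transitions of the environment then require no update, and a single backward induction yields both the reference policies and the guarantee. The proof covers the original algorithm with all its free choices, removes its nondegeneracy assumption from the guarantee, and gives complexity bounds at least as good.

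## 1 Introduction

Many tasks are more naturally described by a set of acceptable outcomes than by a quantity to maximize. Dima et al. [3] study such tasks in finite acyclic Markov Decision Processes (MDPs) with $d$ evaluation metrics. Their main result, which is not stated as one numbered theorem, has three parts.

1. Every feasible aspiration meets the convex hull of the values of some $d+1$ pure Markov *reference policies* (their Lemma 1).
2. Given these policies, their propagation algorithm never gets stuck and fulfills the aspiration, however its candidate actions and shrinking schedule are chosen (their Sections 3–4 and Lemma 2).
3. Given these policies, preparation is linear in the number of transitions. Each step is linear in the number of actions, independent of the number of states, and polynomial in $d$ (their Propositions 1–2).

In this work, we prove all three parts from scratch. Three observations shorten the argument. First, the Bellman equation is linear, so an agent that stores *weights* on the reference policies can keep them when the environment moves. This removes the tracing maps of [3] and the nondegeneracy they require. Second, an aspiration only has to *meet* the attainable set, so fitting it inside a simplex plays no role in correctness. Third, part 1 follows from the induction behind part 2, applied to a half-space. This removes the appeal to occupancy measures and the recursions for feasibility sets.

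The ingredients are classical. Passing a promised value on to the next step goes back at least to Abreu, Pearce and Stacchetti [1], and it underlies Algorithm 1 of [3]. Chen et al. [2] synthesize strategies whose randomized memory ranges over corners of achievable sets. Separating hyperplanes are a standard tool for multi-objective MDPs [5, 7], and our rescaling of probabilities is the idea of Lemma 2 of [3].

It is also known that a feasible target can be reached by drawing one of finitely many pure policies at the start [4, 7]. That gives a short proof that *some* simple policy works. It does not give part 2, where the agent may reconsider at every step and try any action. We know of no proof of the full result other than [3].

Parts 1 and 2 are proved in Section 3 for a more permissive algorithm. Section 4 identifies the original algorithm as an instance and proves part 3. For *finding* the reference policies, [3] offers a heuristic without a proven bound. Section 5, on which nothing else depends, supplies a bound by standard means.

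## 2 Preliminaries

*Environment.* We fix a finite state set $\mathcal S$, an initial state $s_0$, a set of terminal states, and a finite nonempty action set $\mathcal A$. Taking action $a$ in a nonterminal state $s$ produces a random successor $s'\sim s,a$. No state can be visited twice. Let $N$ count the triples $(s,a,s')$ of positive probability.

*Policy.* A policy may depend on the whole history, including its own random draws, which have finitely many possible outcomes per step. There are then finitely many histories, so these are the memory-based policies of [3]. A *pure Markov* policy is a map from nonterminal states to actions.

*Delta, Total, values.* Each transition yields a *Delta* $f(s,a,s')\in\mathbb R^d$. The *Total* $\tau$ is the sum of the Deltas in an episode. The values of a pure Markov policy $\pi$ are given by $V^\pi(s)=0$ at terminal states and otherwise by
$$Q^\pi(s,a)=\mathbb E_{s'\sim s,a}\big[f(s,a,s')+V^\pi(s')\big],\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

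*Weights.* Given pure Markov reference policies $\pi_1,\dots,\pi_n$ and a probability vector $\lambda$, called *weights*, put $V_\lambda=\sum_i\lambda_iV^{\pi_i}$ and $Q_\lambda=\sum_i\lambda_iQ^{\pi_i}$. By linearity,
$$Q_\lambda(s,a)=\mathbb E_{s'\sim s,a}\big[f(s,a,s')+V_\lambda(s')\big].\tag{1}$$
As $\lambda$ varies, $V_\lambda(s)$ and $Q_\lambda(s,a)$ sweep out the *reference simplices* $\mathcal V^{\mathcal R}(s)$ and $\mathcal Q^{\mathcal R}(s,a)$, which may be degenerate.

*Convexity.* Sums and expectations of sets are taken elementwise. Thus $\sum_i\alpha_iK=(\sum_i\alpha_i)K$ for convex $K$ and $\alpha_i\ge0$. We use two textbook facts [8, Theorems 11.5 and 17.1]. A closed convex set is the intersection of the closed half-spaces containing it. Every point in the convex hull of $X\subseteq\mathbb R^d$ is a convex combination of $d+1$ points of $X$, with repetitions allowed (Carathéodory).

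## 3 Fulfilling aspirations

*Aspirations, anchors, tolerances.* An *aspiration* is a convex set $\mathcal E_0\subseteq\mathbb R^d$. A policy *fulfills* it if $\mathbb E\tau\in\mathcal E_0$, and it is *feasible* if some policy does so.

Our agent's memory consists of weights $\lambda$ and a *tolerance* $K$, meaning a convex set that contains $0$. In state $s$, its current aspiration is $V_\lambda(s)+K$. We call $V_\lambda(s)$ the *anchor*.

**Lemma 1.** *Suppose that in each nonterminal state $s$, an agent with memory $(\lambda,K)$ draws an action $a$ together with its next memory $(\mu,K')$. Suppose that, conditional on any history,*
$$\mathbb E\big[Q_\mu(s,a)+K'\big]\subseteq V_\lambda(s)+K.\tag{2}$$
*Then after any history, the expected remaining Total lies in the current aspiration $V_\lambda(s)+K$.*

*Proof.* We use backward induction on $s$. At a terminal state, the claim is $0\in K$. Otherwise, condition on the agent's draws in this step. By induction, the expected Total after the successor $s'$ lies in $V_\mu(s')+K'$. Add $f(s,a,s')$ and average over $s'$. By (1) and the convexity of $K'$, the result lies in $Q_\mu(s,a)+K'$. Now average over the draws and apply (2). ∎

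*Aspiration propagation.* The following algorithm uses $d+1$ reference policies. Its choices may be made in any way, including at random or depending on the history.

> **Algorithm 1.** One step in a nonterminal state $s$, with memory $(\lambda,K)$ and anchor $x=V_\lambda(s)$.
>
> 1. For $i=0,\dots,d+1$, choose a candidate action $a_i$, weights $\mu_i$, and a tolerance $K_i\subseteq K$. Put $q_i=Q_{\mu_i}(s,a_i)$. Candidate $0$ is unrestricted. For $i\ge1$, require
> $$q_i-x=\ell_i\big(V^{\pi_i}(s)-x\big)\quad\text{for some }\ell_i\ge0.$$
> 2. Choose probabilities $p_0,\dots,p_{d+1}$ such that $\sum_ip_i(q_i+K_i)\subseteq x+K$.
> 3. Draw $i\sim p$, memorize $(\mu_i,K_i)$, and execute $a_i$.

**Theorem 1.** *Let $\mathcal E_0$ be a feasible aspiration.*

*(a) There are pure Markov policies $\pi_1,\dots,\pi_{d+1}$ and weights $\lambda$ with $V_\lambda(s_0)\in\mathcal E_0$.*

*(b) Start Algorithm 1 with any such policies and weights and any tolerance $K\subseteq\mathcal E_0-V_\lambda(s_0)$. Then line 1 can always be carried out, every outcome of line 1 admits a choice in line 2, and every resulting policy fulfills $\mathcal E_0$.*

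*Proof.* (a) Let $P$ be the convex hull of the finitely many values $V^\pi(s_0)$ of pure Markov policies. Given $y\in\mathbb R^d$, define a pure Markov policy $\sigma$ backwards by letting $\sigma(s)$ maximize $y\cdot Q^\sigma(s,a)$ over $a$.

Take $\sigma$ as the only reference policy and $K=\{z: y\cdot z\le0\}$ as a constant tolerance. Every action satisfies $Q^\sigma(s,a)+K\subseteq V^\sigma(s)+K$, so *every* policy satisfies (2). By Lemma 1, every policy has
$$y\cdot\mathbb E\tau\le y\cdot V^\sigma(s_0)\le\max_{z\in P}\,y\cdot z .$$
As $y$ is arbitrary, $\mathbb E\tau\in P$. Apply this to a policy fulfilling $\mathcal E_0$ and use Carathéodory's theorem.

(b) In line 1, one may always take $a_i=\pi_i(s)$, the $i$-th unit vector for $\mu_i$, and $\ell_i=1$ for $i\ge1$.

Now let the candidates be arbitrary. If some $\ell_i=0$, put $p_i=1$. Otherwise put $p_0=0$ and take $p_i$ proportional to $\lambda_i/\ell_i$, noting that
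$$\sum_{i\ge1}\frac{\lambda_i}{\ell_i}(q_i-x)=\sum_{i\ge1}\lambda_i\big(V^{\pi_i}(s)-x\big)=0 .$$
In both cases $\sum_ip_iq_i=x$. Since $K_i\subseteq K$ and $K$ is convex, this $p$ is allowed in line 2.

Finally, any $p$ allowed in line 2 gives (2) conditional on the choices made. Averaging over those choices preserves (2), because $x+K$ is convex. Lemma 1 yields $\mathbb E\tau\in V_\lambda(s_0)+K\subseteq\mathcal E_0$. ∎

The proof of (a) works from any starting state. Every point of $P$ is also attained, by drawing a pure policy at the start. So the attainable expected Totals form exactly $P$, which is Lemma 1 of [3].

## 4 Propagating aspirations efficiently

As in [3], we count arithmetic operations and exclude the cost of the user's rule for selecting among candidates. A linear program (LP) with $m$ constraints and $n$ variables takes $O((m+n)^{1.5}nL)$ operations, where $L$ is its precision parameter [9]. Below, $L$ is the largest such parameter among the programs solved.

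### 4.1 Choosing candidates and probabilities

Let $K$ be a polytope given by $k_c\ge d+1$ inequalities $c_j\cdot z\le b_j$, each attained with equality somewhere on $K$. Any irredundant description has this property, and scaling preserves it. We use tolerances $K_i=r_iK$ with $r_i\in[0,1]$.

For $i\ge1$, the *directional action set* $\mathcal A_i$ of [3] consists of those $a$ for which $\mathcal Q^{\mathcal R}(s,a)$ meets the segment from $x$ to $V^{\pi_i}(s)$. These are the actions allowed in line 1 with $\ell_i\le1$. In particular, $\pi_i(s)\in\mathcal A_i$.

Since $\sum_ip_ir_iK=(\sum_ip_ir_i)K$, maximizing each $c_j$ over the left side of the inclusion in line 2 shows that this inclusion is equivalent to
$$\sum_ip_i\big(c_j\cdot(q_i-x)+r_ib_j\big)\le b_j\qquad(j=1,\dots,k_c).\tag{3}$$

**Proposition 1.** *Given the reference policies, their values can be computed in $O(d^2N)$ operations. A step of Algorithm 1 that lists all the sets $\mathcal A_i$ and maximizes $p_0$ then takes*
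$$O\big((d^{3.5}|\mathcal A|+d^2k_c^{1.5})L\big)$$
*operations. No nondegeneracy is required.*

*Proof.* Each of the $d+1$ policies is evaluated by one backward pass of cost $O(dN)$. Testing $a\in\mathcal A_i$ is an LP in $(\mu_i,\ell_i)$ with $O(d)$ variables and constraints. It costs $O(d^{2.5}L)$, and there are $(d+1)|\mathcal A|$ such tests. Setting up (3) costs $O(d^2k_c)$, and maximizing $p_0$ subject to it costs $O(dk_c^{1.5}L)$. ∎

### 4.2 Recovering the shrinking algorithm

The algorithm of [3] additionally keeps the whole aspiration inside the reference simplices. It starts from a nonempty polytope $\mathcal E\subseteq\mathcal E_0\cap\mathcal V^{\mathcal R}(s_0)$. Write the current aspiration as $x+K$, where $x$ is the average of its vertices.

In state $s$, it selects any $a_0\in\mathcal A$ and $a_i\in\mathcal A_i$. It sets $y_i=V^{\pi_i}(s)-x$ for $i\ge1$, and lets $y_0$ be the vector from $x$ to the center of $\mathcal Q^{\mathcal R}(s,a_0)$. For a given schedule $r_{\max}(s)\in[0,1]$, it takes the largest $r_i\in[0,r_{\max}(s)]$, and then the smallest $\ell_i\ge0$, such that
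$$x+\ell_iy_i+r_iK\subseteq\mathcal Q^{\mathcal R}(s,a_i).\tag{4}$$
It mixes these sets as in line 2, maximizing $p_0$.

After the transition to $s'$, it translates the chosen set so that its center moves according to the affine *tracing map* $Q^{\pi_j}(s,a_i)\mapsto V^{\pi_j}(s')$. It then shrinks the set about the new center until it fits into $\mathcal V^{\mathcal R}(s')$.

**Proposition 2.** *This algorithm is an instance of Algorithm 1, and so it fulfills $\mathcal E_0$. Suppose that, as in [3], $K$ is also given by its $k_v\ge d+1$ vertices and the simplices involved in a step are nondegenerate. Then selecting the action takes $O(d^3(|\mathcal A|+k_v)+d^2k_c^{1.5}L)$ operations, and the update after the transition takes $O(d^2k_v+dk_c)$.*

*Proof.* Condition (4) is solvable with $r_i=0$, by the definition of $\mathcal A_i$ for $i\ge1$ and with $\ell_0=1$ for $i=0$. The center $q_i=x+\ell_iy_i$ of the resulting set lies in $\mathcal Q^{\mathcal R}(s,a_i)$, so it equals $Q_{\mu_i}(s,a_i)$ for some weights $\mu_i$. These are valid choices in line 1. The tracing map sends $q_i$ to $V_{\mu_i}(s')$, which is our next anchor. The final shrinking is harmless, since choices in lines 1–2 that are valid for a smaller tolerance are valid for a larger one.

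For the cost, one matrix inversion gives the barycentric coordinate functions $\beta_1,\dots,\beta_{d+1}$ of a simplex in $O(d^3)$ operations. Put $m_j=\min_{w\in K}(\beta_j(w)-\beta_j(0))$. All the $m_j$ are found from the vertices of $K$ in $O(d^2k_v)$ operations. A set $x+\ell y+rK$ lies in the simplex exactly when
$$\beta_j(x+\ell y)+rm_j\ge0\qquad(j=1,\dots,d+1).$$
This one system handles all three geometric tasks.

- With $r=0$ and $\ell\in[0,1]$, it tests $a\in\mathcal A_i$ in $O(d^2)$ operations. Including the inversions, all tests cost $O(d^3|\mathcal A|)$.
- For each of the $d+2$ candidates, it is (4), a two-variable LP solved in $O(d^3)$ operations by trying all pairs of constraints. Including the $m_j$, all candidates cost $O(d^3k_v)$.
- With $\ell=0$ and the new anchor for $x$, it gives the shrinking factor in $\mathcal V^{\mathcal R}(s')$. Including the update of the polytope's description, this costs $O(d^2k_v+dk_c)$.

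Adding the cost of (3) completes the count. ∎

Since $k_v\ge d+1$, these two bounds imply the bounds $O([k_v^{1.5}d^{2.5}|\mathcal A|+(k_vk_c)^{1.5}d]L)$ and $O([k_c^{1.5}d+(dk_v)^{1.5}]L)$ of [3]. If the given inequalities are not tight, tightening them once over the vertices costs $O(dk_ck_v)$, which is within the first bound.

## 5 Determining reference policies

The policy $\sigma$ in the proof of Theorem 1(a) maximizes $y\cdot z$ over $P$, and it is found in one backward pass. A standard use of the ellipsoid method turns this into a search procedure.

We use the following result [6, Lemma 6.2.4 and Theorem 6.4.9]. Consider rational polytopes in $\mathbb R^d$ with a known bound $\varphi$ on the encoding length of each vertex, or of each defining inequality. Given an oracle for either linear optimization (including detection of emptiness) or separation, the other problem can be solved deterministically in time polynomial in $d$, $\varphi$ and the size of the query.

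**Proposition 3.** *Let the data be rational and let $\mathcal E_0$ be a polytope given by inequalities. Let $\varphi$ be a known bound on the encoding length of this system and of each $V^\pi(s_0)$ with $\pi$ pure Markov. Then $N\cdot\mathrm{poly}(d,\varphi)$ arithmetic operations suffice to find policies and weights as in Theorem 1(a), or to establish that $\mathcal E_0$ is infeasible.*

*Proof.* Optimization over $P$ gives separation over $P$, hence over $P\cap\mathcal E_0$. So $\mathrm{poly}(d,\varphi)$ backward passes decide whether $P\cap\mathcal E_0$ is empty. If it is, $\mathcal E_0$ is infeasible.

Otherwise, let $P'$ be the convex hull of the values returned by these passes, of which we make at least one. Every oracle answer is also correct for $P'$, and $P'$ obeys the bound $\varphi$. The same computation therefore shows that $P'$ meets $\mathcal E_0$. An LP over the recorded values finds a point $x\in P'\cap\mathcal E_0$. A basic solution of the system expressing $x$ as a convex combination of these values uses at most $d+1$ of them. ∎

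The parameter $\varphi$ can grow with the time horizon. Proposition 3 does not settle the conjecture of [3] that their own search heuristic needs $O(d)$ passes on average.

## 6 Discussion and conclusion

### 6.1 Special cases

*Mixing once.* With the default candidates $a_i=\pi_i(s)$ and $p_i=\lambda_i$, Algorithm 1 draws a reference policy in the first step and follows it thereafter. The classical mixture [4, 7] is thus the instance that uses none of the available freedom.

*Trying an arbitrary action.* Suppose $x$ is interior to $\mathcal V^{\mathcal R}(s)$ and all $\ell_i>0$. For any candidate $a_0$, there are $\varepsilon>0$ and weights $\nu$ with $x-\varepsilon(q_0-x)=V_\nu(s)$. Probabilities proportional to $(\varepsilon,\nu_1/\ell_1,\dots,\nu_{d+1}/\ell_{d+1})$ then satisfy $\sum_ip_iq_i=x$. So any action can be given positive probability, even when $K=\{0\}$. The safety criteria of [3] for selecting candidates apply unchanged, since Theorem 1 holds for every selection rule.

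### 6.2 Relationship to the original argument

The construction in [3] assumes that all reference simplices have full dimension. This cannot hold throughout an environment, because an action that surely ends the episode has a one-point simplex. Storing weights avoids the difficulty: where the tracing map is undefined, any weights representing the anchor will do, and Theorem 1 and Proposition 1 still apply.

Tracing and fitting appear here only in Section 4.2, to identify the original algorithm. The guarantee itself rests on one induction, used twice, and one rescaling of probabilities.

## References

1. Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58(5), 1041–1063 (1990)
2. Chen, T., Kwiatkowska, M., Simaitis, A., Wiltsche, C.: Synthesis for multi-objective stochastic games: an application to autonomous urban driving. In: QEST 2013. LNCS 8054. Springer (2013)
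3. Dima, S., Fischer, S., Heitzig, J., Oliver, J.: Non-maximizing policies that fulfill multi-criterion aspirations in expectation. arXiv:2408.04385 (2024; corrected version, 2025)
4. Feinberg, E.A., Rothblum, U.G.: Splitting randomized stationary policies in total-reward Markov decision processes. Mathematics of Operations Research 37(1), 129–153 (2012)
5. Forejt, V., Kwiatkowska, M., Parker, D.: Pareto curves for probabilistic model checking. In: ATVA 2012. LNCS 7561. Springer (2012)
6. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
7. Main, J.C.A., Randour, M.: Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296 (2025)
8. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
9. Vaidya, P.M.: Speeding-up linear programming using fast matrix multiplication. In: 30th Annual Symposium on Foundations of Computer Science, pp. 332–337. IEEE (1989)
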